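# Stable phase retrieval doubles the dimension of products of compact lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** García-Sánchez and de Hevia showed that $C[1,\omega^\alpha]$ contains an isometric copy of itself doing stable phase retrieval (SPR) when $3\le\alpha<\omega$. We prove that if $K$ is an uncountable ordinal interval, or any other nonmetrizable compact line, then $C(K^n)$ contains an SPR copy of $C(K^m)$ if and only if $n\ge 2m$. We also show that all SPR subspaces of $C(K)$ are separable.

## 1. Introduction

Detectors in optics and crystallography register the intensity of a wave and lose its phase. Reconstructing the wave from such data is called *phase retrieval*, and since data are noisy, the reconstruction has to be *stable*. This requires redundant measurements. The basic example is due to Balan, Casazza and Edidin [1]: the least number of linear functionals whose absolute values determine every vector of $\mathbb R^d$ up to sign is $2d-1$.

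Freeman, Oikhberg, Pineau and Taylor [5] developed the theory in Banach lattices. In $C(K)$-spaces, redundancy has so far been measured by the Cantor–Bendixson derivatives of $K$ [5, 6, 7], which are well suited to separable subspaces. We will see that for nonseparable subspaces a dimension count, much like the one in $\mathbb R^d$, takes their place.

### 1.1. Motivation and preliminary results

Scalars may be real or complex. Compact spaces are Hausdorff, operators are bounded and linear, $S_E$ is the unit sphere of $E$, and $\operatorname{wt}(K)$ is the weight of $K$.

**Definition 1.1** ([5]). A subspace $E$ of a Banach lattice does *stable phase retrieval* (SPR) if there is a constant $C$ such that
$$\min_{|\lambda|=1}\|f-\lambda g\|\le C\,\big\||f|-|g|\big\|\qquad(f,g\in E).$$
An *SPR embedding* is an isomorphic embedding whose range does SPR.

The only earlier result on phase retrieval that our proofs need is the following.

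**Proposition 1.2** ([5, Theorem 3.4], [2, Proposition 2.5]). *If $E$ does SPR, then $\inf\{\||f|\wedge|g|\|: f,g\in S_E\}>0$.*

The space $C(K)$ has an infinite-dimensional SPR subspace exactly when $K''\ne\varnothing$ ([5, Theorem 6.1], and [7] for complex scalars). For real scalars and $2\le\alpha<\omega$, García-Sánchez and de Hevia [6] proved that $C[1,\omega^\alpha]$ has an isometric SPR embedding into itself if and only if $\alpha\ge3$. With Taylor [7], they showed that for every countable $\alpha$ it has one into $C[1,\beta]$ for a suitable countable $\beta$.

For uncountable $\alpha$, no hypothesis on the nonemptiness of derivatives can be enough, because $C(K)$ may be separable (see [7]). This leaves open what happens when a linear copy is available, as it is in $C[1,\alpha]$ itself. Nonseparability alone is no obstacle, since $\ell_\infty(\kappa)$ has an SPR embedding into itself for every infinite $\kappa$ [7, Lemma 2.2].

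A *compact line* is a linearly ordered set that is compact in its order topology. Examples are ordinal intervals, $[0,1]$ and the double arrow space.

**Main Question.** *Let $K$ be a nonmetrizable compact line. Does $C(K)$ contain an SPR copy of itself? More generally, for which $n$ does $C(K^n)$ contain an SPR copy of $C(K^m)$?*

Two comments are in order. First, the number of factors need not matter for metrizable lines: every separable Banach space has an SPR embedding into $C[0,1]$ [5, 7]. Second, the corresponding problem without phase retrieval has its own history. Martínez-Cervantes and Plebanek [10] proved Mardešić's conjecture on continuous images of products of compact lines. Michalak [11] proved that $C(K_1\times\dots\times K_m)$ does not embed isomorphically into $C(L_1\times\dots\times L_n)$ if $n<m$ and all factors are nonmetrizable separable compact lines. For lines of uncountable character, see Korpalski [8] and Candido [3]. Such results give the bound $n\ge m$. Our subject is the additional cost of losing the phase.

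### 1.2. Summary of the results

Section 2 shows that $2m$ factors suffice. Section 3 reduces the lower bound to a concentration property of arbitrary operators, which is proved in Section 4. We obtain, in ZFC, a complete answer to the Main Question.

- Every SPR subspace of $C(L)$, where $L$ is a compact line, is separable (Corollary 3.5). In particular, $C[1,\omega_1]$ has no SPR embedding into any $C[1,\beta]$.
- For a nonmetrizable compact line $K$, there is an SPR embedding of $C(K^m)$ into $C(K^n)$ if and only if $n\ge2m$ (Corollary 4.6). The lower bound also holds for products of different lines (Theorem 4.5).
- For uncountable cardinals $\kappa_1\ge\dots\ge\kappa_m$ and ordinals $\beta_1\ge\dots\ge\beta_n\ge1$, the space $C(\prod_i[1,\kappa_i])$ has an SPR embedding into $C(\prod_j[1,\beta_j])$ if and only if $n\ge 2m$ and $\beta_{2i}\ge\kappa_i$ for every $i$. The embedding can then be chosen isometric (Corollary 4.7).

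## 2. Some observations on the Main Question

Measuring sums of two values is the standard way of producing SPR subspaces of $C(K)$ [5, 6]. The following is a variant of [7, Lemma 2.6] that uses a single copy of the square.

**Proposition 2.1.** *For every compact space $\Omega$ there is a contractive SPR embedding $T:C(\Omega)\to C(\Omega^2)$. For real scalars it is isometric.*

*Proof.* Put $Tf(s,t)=\frac12(f(s)+\zeta f(t))$, where $\zeta=1$ in the real case and $\zeta=e^{i\pi/4}$ in the complex case. For $z=f(s)\overline{f(t)}$ we have
$$
\begin{aligned}
4|Tf(s,t)|^2&=|f(s)|^2+|f(t)|^2+2\operatorname{Re}(\bar\zeta z),\\
4|Tf(t,s)|^2&=|f(s)|^2+|f(t)|^2+2\operatorname{Re}(\zeta z),\\
4|Tf(s,s)|^2&=|1+\zeta|^2|f(s)|^2 .
\end{aligned}
$$
Thus $z$ is a linear combination, with fixed coefficients, of four values of $|Tf|^2$. If $\|g\|\le\|f\|=1$, it follows that
$$\Delta:=\sup_{s,t}\big|f(s)\overline{f(t)}-g(s)\overline{g(t)}\big|\le C\big\||Tf|-|Tg|\big\|$$
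with $C$ absolute. After multiplying $f$ and $g$ by unimodular scalars, there is $t$ with $f(t)=1$ and $g(t)=r\in[0,1]$. Then $1-r\le1-r^2\le\Delta$, so $\|f-g\|\le\|f-rg\|+1-r\le2\Delta$. By homogeneity and symmetry,
$$\min_{|\lambda|=1}\|f-\lambda g\|\le 2C\big\||Tf|-|Tg|\big\|\qquad(f,g\in C(\Omega)).\tag{2.1}$$
Hence the contraction $T$ is an SPR embedding. In the real case $Tf(s,s)=f(s)$. ∎

**Remark 2.2.** Let $\Omega$ be the one-point compactification of an uncountable discrete set $\Gamma$. The second derivative of $\Omega^2$ is a single point, yet $C(\Omega^2)$ has an SPR subspace of density $|\Gamma|$. Moreover, $C(\Omega^m)$ is isomorphic to $c_0(\Gamma)$, so it has an SPR embedding into $C(\Omega^2)$ for every $m$. The order structure is therefore essential in the Main Question.

## 3. A reduction of the question

Fix an infinite cardinal $\tau$. The case $\tau=\aleph_0$ is enough for the Main Question. A set is *small* if its cardinality is at most $\tau$. A compact space is *light* if its weight is at most $\tau$, and *heavy* otherwise.

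We consider target spaces of the form
$$Y=M\times L_1\times\dots\times L_n\qquad(n\ge0),\tag{3.1}$$
where $M$ is light and the $L_j$ are compact lines. Points of $Y$ are written $y=(y_0,y_1,\dots,y_n)$. Let $\Lambda$ be the compact line obtained by placing disjoint copies of $L_1,\dots,L_n$ one after another. For $A\subseteq\Lambda$ and $m\ge1$, put
$$Z_m(A)=\{y\in Y: y_j\in A\text{ for at least }m\text{ indices }j\ge1\}.$$

### 3.1. Concentration near faces

An *$\omega$-cover* of $\Lambda$ is a family of open sets such that every finite subset of $\Lambda$ lies in one of them.

**Definition 3.1.** A Banach space $E$ has *property $(\mathrm C_m)$* if for every $Y$ as in (3.1), every operator $T:E\to C(Y)$, every $\omega$-cover $\mathcal O$ of $\Lambda$ and every $\varepsilon>0$, there are $f\in S_E$ and $O\in\mathcal O$ such that $|Tf|\le\varepsilon$ on $Y\setminus Z_m(O)$.

When checking this property, we may assume that $\mathcal O$ is countable and that its members are finite unions of open intervals. Indeed, let $O$ run through the finite unions of open intervals that are contained in a member of $\mathcal O$. The sets $O^k$ cover the compact space $\Lambda^k$, and it suffices to take a finite subcover for each $k$.

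The next proof imitates the argument of [1]. One function is chosen to be small on a set of measurements, and another to be small on its complement.

**Proposition 3.2.** *Suppose that $E$ has $(\mathrm C_m)$, $q\in\mathbb N$ and $n<qm$. For every operator $T:E\to C(Y)$ and every $\varepsilon>0$, there are $f_1,\dots,f_q\in S_E$ with $\|\bigwedge_{r=1}^q|Tf_r|\|\le\varepsilon$. In particular, $E$ has no SPR embedding into $C(Y)$ if $n<2m$.*

*Proof.* If $n<m$, then $Z_m(\Lambda)=\varnothing$, so $\|Tf\|\le\varepsilon$ for some $f\in S_E$. This settles the case $q=1$. We argue by induction on $q$ and may assume $n\ge m$.

Let $B\subseteq\Lambda$ be finite. The set $Z_m(B)$ is the union of finitely many faces of $Y$, each obtained by fixing $m$ of the coordinates $y_1,\dots,y_n$. The disjoint union of these faces is homeomorphic to a clopen subset of $M'\times\Lambda^{n-m}$, where $M'$ is the product of $M$ and a finite set. Restricting to the faces and extending by zero turns $T$ into an operator with values in $C(M'\times\Lambda^{n-m})$. As $n-m<(q-1)m$, there are $f_1,\dots,f_{q-1}\in S_E$ with $\bigwedge_{r<q}|Tf_r|<\varepsilon$ on $Z_m(B)$.

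As $O$ runs through the open neighborhoods of $B$, the compact sets $Z_m(\overline O)$ form a downward directed family with intersection $Z_m(B)$. So the same inequality holds on $Z_m(O)$ for some open $O\supseteq B$.

The open sets $O$ admitting such functions $f_1,\dots,f_{q-1}$ therefore form an $\omega$-cover. Property $(\mathrm C_m)$ gives one of these sets $O$ and $f_q\in S_E$ with $|Tf_q|\le\varepsilon$ outside $Z_m(O)$. This completes the induction. The last assertion follows by taking $q=2$, normalizing $Tf_1$ and $Tf_2$, and applying Proposition 1.2. ∎

### 3.2. Counting cells

Fix a small base of $M$. The letter $H$ always denotes a finite subfamily of this base. A finite set $B\subseteq\Lambda$ cuts $\Lambda$ into at most $2|B|+1$ *pieces*, namely the points of $B$ and the maximal convex subsets of $\Lambda\setminus B$. Two points $y,y'\in Y$ lie in the same *$(H,B)$-cell* if $y_0,y_0'$ belong to the same members of $H$ and, for each $j\geq1$, the points $y_j,y_j'$ lie in the same piece. Polynomial bounds on the number of such cells are also the main tool of [10].

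For $\eta>0$, $k\in\mathbb N$ and $A\subseteq\Lambda$, let $\mathcal G_\eta(H,k,A)$ be the set of those $h\in C(Y)$ for which there is $B\subseteq A$, with $|B|\le k$, such that $h$ has oscillation at most $\eta$ on every $(H,B)$-cell. We call $B$ a *witness* for $h$.

**Lemma 3.3.**

1. *Given $\eta>0$, every $h\in C(Y)$ belongs to some $\mathcal G_\eta(H,k,\Lambda)$.*
2. *A convex combination of functions of norm at most $1$ from $\mathcal G_\eta(H,k,A)$ belongs to $\mathcal G_{3\eta}(H,k',A)$, where $k'=\lceil(n+1)k/\eta\rceil$.*
3. *If $A$ is a union of at most $r$ intervals and $B\subseteq A$ is finite, then the number of $(H,B)$-cells meeting $Y\setminus Z_m(A)$ is at most*
$$2^{|H|+n}(r+1)^n(2|B|+1)^{m-1}.$$

*Proof.* (1) Cover $Y$ by finitely many products of a basic open set and $n$ open intervals, on each of which $h$ has oscillation at most $\eta$. Let $H$ consist of the basic sets used, and $B$ of the endpoints of the intervals.

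(2) Let $h=\sum_i\lambda_ih_i$, where $h_i$ has witness $B_i$. The finitely supported measure $\nu=\sum_i\lambda_i\sum_{s\in B_i}\delta_s$ has mass at most $k$. Put $\theta=\eta/(n+1)$. Let $B$ consist of the first points at which the distribution function of $\nu$ reaches or exceeds $\theta,2\theta,\dots$. Then $B\subseteq A$, $|B|\le k'$, and every closed interval missing $B$ has measure less than $\theta$.

Suppose that $y,y'$ share an $(H,B)$-cell. If they do not share an $(H,B_i)$-cell, then for some $j$ the closed interval between $y_j$ and $y_j'$ meets $B_i$ and misses $B$. Such indices $i$ have total weight at most $n\theta\le\eta$. Hence $|h(y)-h(y')|\le\eta+2\eta$.

(3) The set $\Lambda\setminus A$ meets at most $r+1$ pieces. For $y\notin Z_m(A)$, specify the members of $H$ containing $y_0$, then the at most $m-1$ indices $j$ with $y_j\in A$, and finally the piece of each $y_j$. ∎

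For $m=1$, no structure on $E$ is needed.

**Proposition 3.4.** *Every Banach space $E$ of density greater than $\tau$ has $(\mathrm C_1)$.*

*Proof.* Let $T$, $\mathcal O$ and $\varepsilon$ be given, with $\mathcal O$ reduced as after Definition 3.1. By Riesz's lemma, $E$ contains $\tau^+$ vectors at mutual distance at least $1$. For each such vector $x$, choose $H$, $k$ and $O\in\mathcal O$ with $Tx\in\mathcal G_{\varepsilon/3}(H,k,O)$. Uncountably many $x$ share the same $H$ and $O$.

The set $Y\setminus Z_1(O)=M\times\prod_j(L_j\setminus O)$ splits into finitely many parts, depending only on $H$ and $O$, on which all these functions $Tx$ have oscillation at most $\varepsilon/3$. Pick a point in each part. For two distinct vectors $x,x'$, the values of $Tx$ and $Tx'$ at these points differ by at most $\varepsilon/3$. Take $f=(x-x')/\|x-x'\|$. ∎

Propositions 3.2 and 3.4 answer the first half of the Main Question.

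**Corollary 3.5.** *If $M$ is compact and $L$ is a compact line, every SPR subspace of $C(M\times L)$ has density at most $\max\{\operatorname{wt}(M),\aleph_0\}$. In particular, all SPR subspaces of $C(L)$ are separable.*

## 4. Main results

A *ramp* on a compact line $K$ is a continuous nondecreasing function $u:K\to[0,1]$ with $u(\min K)=0$ and $u(\max K)=1$. It *separates* $I$ from $J$ (points or intervals) if $u=0$ on $I$ and $u=1$ on $J$. Any two points $x<x'$ are separated by a ramp.

A *jump* is a pair of consecutive points. We use two standard facts. Closed subsets of compact lines are compact lines, and a compact line is light if and only if it has a small dense subset and a small set of jumps.

A heavy line is *of the first kind* if it contains a strictly monotone $\tau^+$-sequence, or a heavy closed subset that has a small dense subset. Otherwise it is *of the second kind*. This division is classical: for $\tau=\aleph_0$, the second kind consists of the compact Aronszajn lines (cf. [9]). We need one lemma for each kind.

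A *$t$-division* of $K_1\times\dots\times K_a$ is a choice of points $d_{l,0}<\dots<d_{l,t}$ in each $K_l$. A set $W$ of $a$-tuples of ramps *fills* the division if, for every $\mathbf i\in\{1,\dots,t\}^a$, there is $w\in W$ such that $w_l$ separates $d_{l,i_l-1}$ from $d_{l,i_l}$ for all $l$.

**Lemma 4.1.** *Let $K_1,\dots,K_a$ be of the first kind. There are a set $\mathcal R$ of $a$-tuples of ramps, a family of subsets of $\mathcal R$ called positive, and for each $t\in\mathbb N$ a map $c_t$ from the positive sets into a small set, such that:*

1. *$\mathcal R$ is positive, and the union of a small family is positive if and only if one of its members is;*
2. *any finitely many positive sets with the same value of $c_t$ fill a common $t$-division.*

*Proof.* For $a=0$, let $\mathcal R$ consist of the empty tuple. For $a=1$, we define $\mathcal R$ below and call its subsets positive when they are not small.

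Suppose that $(x_\alpha)_{\alpha<\tau^+}$ is strictly increasing; the decreasing case is symmetric. Let $\mathcal R=\{w_\alpha:\alpha<\tau^+\}$, where $w_\alpha$ separates $x_\alpha$ from $x_{\alpha+1}$, and let $c_t$ be constant. Given finitely many positive sets, choose $\alpha_0<\dots<\alpha_t$ so that each set has a member with index in each $[\alpha_{i-1},\alpha_i)$. They all fill $(x_{\alpha_i})_{i=0}^t$.

Suppose instead that a heavy closed subset $K'$ has a small dense subset $D$. Then $K'$ has more than $\tau$ jumps. Let $\mathcal R$ contain one ramp on $K_1$ separating each of them. Given a positive set $W$, take jumps $(x_i,x_i')$, $0\le i\le3t+3$, in increasing order, whose ramps belong to $W$. For $0\le i\le t$, the open interval $(x_{3i}',x_{3i+3})$ contains $x'_{3i+1}\in K'$, hence a point $d_i\in D$. Then $W$ fills $(d_0,\dots,d_t)$, and we let $c_t(W)$ be this tuple.

For the inductive step, let $\mathcal R'$ and $\mathcal R''$ be given for two products, and put $\mathcal R=\mathcal R'\times\mathcal R''$. Call $W\subseteq\mathcal R$ positive if the set of $w'\in\mathcal R'$ with positive section $W_{w'}$ is positive. Then (1) holds. For positive $W$, there is $c''$ such that
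$$W^*=\{w':W_{w'}\text{ is positive and }c_t(W_{w'})=c''\}$$
is positive. Put $c_t(W)=(c_t(W^*),c'')$. If finitely many sets $W$ have the same value, the sets $W^*$ fill a common division of the first product, and finitely many elements $w'$ suffice for this. The corresponding sections fill a common division of the second product. This proves (2). ∎

**Lemma 4.2.** *Let $K$ be of the second kind, and let $J\subseteq K$ be a heavy closed interval.*

1. *If $D\subseteq J$ is small, then $J\setminus\overline D$ contains a heavy closed interval.*
2. *Let $\mathcal V$ be a small family of sets of ramps on $K$. There is a ramp $v$ with the following property. For every $b\in\mathbb N$ there are heavy closed intervals $J_1<\dots<J_b$ in $J$ such that every $V\in\mathcal V$ with $v\in V$ contains, for each $i<b$, a ramp separating $J_i$ from $J_{i+1}$.*

*Proof.* (1) We may assume that $D$ contains the endpoints of $J$. Since $\overline D$ is light, $J\setminus\overline D$ is the union of a small family of open intervals whose endpoints are consecutive in $\overline D$. We call them the *gaps* of $D$. As $K$ has no strictly monotone $\tau^+$-sequence, each gap is the union of a small family of closed intervals. If all of these were light, $J$ would have a small dense subset, and $K$ would be of the first kind.

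(2) Using (1), construct an increasing chain $(D_\alpha)_{\alpha<\tau^+}$ of small subsets of $J$ and heavy closed intervals $I_\alpha\subseteq J\setminus\overline{D_\alpha}$ as follows. Start with the endpoints of $J$, and take unions at limit ordinals. To obtain $D_{\alpha+1}$, add to $D_\alpha$ the endpoints of $I_\alpha$ and of all gaps of $D_\alpha$. Let $v_\alpha$ separate the endpoints of $I_\alpha$.

If $\beta<\alpha$, then $I_\alpha$ is disjoint from $I_\beta$ or lies strictly between its endpoints. Hence among any $\tau^+$ of these intervals two are disjoint, since otherwise their left endpoints would form a strictly increasing $\tau^+$-sequence.

Let $\mathcal N$ consist of $\tau^+$ and all finite intersections of the sets $\{\alpha:v_\alpha\in V\}$, $V\in\mathcal V$. For $N\in\mathcal N$, write $N(c,d)=\{\alpha\in N:I_\alpha\subseteq(c,d)\}$. By closing off in $\omega$ steps, we find unboundedly many limit ordinals $\delta<\tau^+$ with this property:

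> For all $N\in\mathcal N$ and $c,d\in D_\delta$, either $N(c,d)\subseteq\delta$, or $I_\beta\cap I_\gamma=\varnothing$ for some $\beta,\gamma\in N(c,d)\cap\delta$.

Take such ordinals $\delta_1<\delta_2<\cdots$, fix $\alpha<\tau^+$ above all of them, and put $v=v_\alpha$. Let $(x_i,x_i')$ be the gap of $D_{\delta_i}$ containing $I_\alpha$.

Fix $i$. Let $\alpha\in N\in\mathcal N$, and let $c\le x_i$ and $d\ge x_i'$ belong to $D_{\delta_i}$. Since $\alpha\in N(c,d)\setminus\delta_i$, there are two disjoint intervals $I_\beta$ with $\beta\in N(c,d)\cap\delta_i$. Their endpoints lie in $D_{\delta_i}$, and at most one of them contains the gap. So one of them lies in $(c,x_i]$ or in $[x_i',d)$.

One of the two sides works for all $N,c,d$. Indeed, if the left side failed for $(N,c)$ and the right side for $(N',d)$, both would fail for $(N\cap N',c,d)$. Passing to a subsequence of $(\delta_i)$, we may assume by symmetry that the left side works for every $i$.

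Then $x_i\notin D_{\delta_i}$, since otherwise we could take $c=x_i$. So $x_i$ is a limit from the left of points of $D_{\delta_i}$, and we obtain:
$$\text{if }\alpha\in N\in\mathcal N\text{ and }c<x_i,\text{ then }I_\beta\subseteq(c,x_i)\text{ for some }\beta\in N.\tag{4.1}$$
Moreover $x_i\le x_{i+1}$ and $x_i\in D_{\delta_{i+1}}$, so $x_i<x_{i+1}$. By (4.1), there is a heavy closed interval $J_i\subseteq(x_i,x_{i+1})$. If $v\in V\in\mathcal V$, then (4.1) also gives $v_\beta\in V$ with $I_\beta\subseteq(\max J_i,x_{i+1})$. This ramp separates $J_i$ from $J_{i+1}$. ∎

We now establish the concentration property. The required function will be an average of bumps on nested boxes, a device in the spirit of Ditor's estimates for averaging operators [4]. If a measure gives this average a large integral, then at some level it gives the bump a large integral and has little mass between that box and the next. A count of cells lets us choose the boxes so that this happens only at points of $Z_m(O)$.

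**Proposition 4.3.** *If $K_1,\dots,K_m$ are heavy compact lines, then $C(K_1\times\dots\times K_m)$ has $(\mathrm C_m)$.*

*Proof.* Let $T$ be an operator into $C(Y)$ with $\|T\|\le1$, and let $0<\varepsilon<1$. Let $\mathcal O$ be a countable $\omega$-cover, with each member written as a finite union of open intervals. Let $\mathcal A$ be the countable family of all finite unions of these intervals. Put $\eta=2^{-m-3}\varepsilon$ and fix an integer $p\ge1/(\eta\varepsilon)$. We will verify Definition 3.1 with $2\varepsilon$ in place of $\varepsilon$.

Assume that $K_1,\dots,K_a$ are of the first kind and the remaining lines of the second, where $0\le a\le m$. Put $Q=\prod_{l>a}K_l$, empty products being singletons. Apply Lemma 4.1, and regard each $w\in\mathcal R$ as the function $w_1\otimes\dots\otimes w_a$. For $G\in C(Q)$, put
$$W(G;H,k,A)=\{w\in\mathcal R:T(w\otimes G)\in\mathcal G_\eta(H,k,A)\}.$$
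We work in the auxiliary space $X=[0,1]^a\times Q$. A *box* is a product $J=J_1\times\dots\times J_m\subseteq X$ of closed intervals that are nondegenerate for $l\le a$ and heavy for $l>a$. Functions of one coordinate are also regarded as functions on the product.

**Step 1: functions attached to a box.** Given a box $J$, choose a box $J'\subseteq J$ such that each $J_l'$ misses the endpoints of $J_l$, using Lemma 4.2(1) for $l>a$. Let $g_l$ be a ramp separating $\min J_l$ from $J_l'$, and $g_l'$ a ramp separating $J_l'$ from $\max J_l$. Define
$$\chi_J=\bigotimes_{l\le m}(g_l-g_l')\in C(X),\qquad G_J=\bigotimes_{l>a}(g_l-g_l')\in C(Q).$$
Then $0\le\chi_J\le1$, $\chi_J=1$ on $J'$, and $\chi_J=0$ outside $J$.

For $l>a$, let $V_{J,l}(H,k,A,t,c)$ be the set of ramps $u$ on $K_l$ such that $W(uG_J;H,k,A)$ contains a positive set on which $c_t$ takes the value $c$. As the parameters vary, with $A\in\mathcal A$, these sets form a small family. Apply Lemma 4.2(2) to this family and to $J'_l$, and call the resulting ramp $v_{J,l}$. Put
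$$\mathcal F_J=\{G_J\}\cup\{v_{J,l}G_J:l>a\}.$$

**Step 2: a finite tree of boxes.** We build a tree with levels $0,\dots,p$ and root $X$, treating one box at a time. Along the way we shrink a positive set $W$, initially equal to $\mathcal R$.

Let $J$ be an *inner* box, meaning one of level less than $p$. By Lemmas 3.3(1) and 4.1(1), after shrinking $W$ there are $H_J$ and $k_J$ such that $W\subseteq W(G;H_J,k_J,\Lambda)$ for all $G\in\mathcal F_J$. With $k_J'$ as in Lemma 3.3(2), choose $b=b_J\ge2$ so large that
$$b^m>2^{|H_J|+n}\big((m+1)k_J+1\big)^n\big(2^{m+1}mb\,k_J'+1\big)^{m-1}.\tag{4.2}$$
In each $J_l'$, choose closed intervals $J_{l,1}<\dots<J_{l,b}$. For $l\le a$ they are arbitrary nondegenerate intervals. For $l>a$ they are those that Lemma 4.2(2) associates with $v_{J,l}$. The children of $J$ are the $b^m$ boxes $\prod_lJ_{l,i_l}$.

The construction ends after finitely many steps, with $W$ still positive. For each $w\in W$, choose witnesses for all the functions $T(w\otimes G)$, with $J$ inner and $G\in\mathcal F_J$. Their union is finite, so it lies in some $O\in\mathcal O$. The witnesses belonging to $J$ lie in a set $A_J\in\mathcal A$, contained in $O$, that is a union of at most $(m+1)k_J$ intervals. There are only countably many possibilities for $(O,(A_J)_J)$. Shrinking $W$ once more, we make these sets independent of $w$. Thus
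$$W\subseteq W(G;H_J,k_J,A_J)\qquad(J\text{ inner},\ G\in\mathcal F_J).\tag{4.3}$$

**Step 3: an operator on $C(X)$.** For inner $J$, $l\le a$ and $i<b_J$, choose a ramp $u_{J,l,i}$ on $[0,1]$ separating $J_{l,i}$ from $J_{l,i+1}$. Together with the ramps $g_l,g_l'$ ($l\le a$) of the inner boxes, these form a finite family $\mathcal E$. Choose $t$ so large that:

- each member of $\mathcal E$ has oscillation at most $\eta/m$ on intervals of length $1/t$;
- the first $a$ sides of every box of the tree have length at least $1/t$.

Let $c=c_t(W)$. For $l>a$, (4.3) shows that $v_{J,l}\in V_{J,l}(H_J,k_J,A_J,t,c)$. By the choice of $v_{J,l}$, the same set contains, for each $i<b_J$, a ramp $u_{J,l,i}$ separating $J_{l,i}$ from $J_{l,i+1}$. Put
$$\mathcal F_J'=\{G_J\}\cup\{u_{J,l,i}G_J:l>a,\ i<b_J\}.$$
Each of the finitely many sets $W(G;H_J,k_J,A_J)$, with $J$ inner and $G\in\mathcal F'_J$, contains a positive set on which $c_t$ equals $c$. By Lemma 4.1(2), they all fill one $t$-division $(d_{l,i})$.

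For $l\le a$, let $\varphi_l$ be a ramp on $K_l$ with $\varphi_l(d_{l,i})=i/t$, obtained by averaging ramps that separate consecutive points of the division. Put $\Phi=\varphi_1\times\dots\times\varphi_a\times\mathrm{id}_Q$, and define the contraction
$$U:C(X)\to C(Y),\qquad UF=T(F\circ\Phi).$$

*Claim. For each inner $J$ there is $B_J\subseteq A_J$, with $|B_J|\le2^mmb_Jk'_J$, such that all the functions $U(u_{J,l,i}\chi_J)$, for $l\le m$ and $i<b_J$, have oscillation at most $5\varepsilon/8$ on every $(H_J,B_J)$-cell.*

To prove it, let $G\in\mathcal F_J'$ and $e=e_1\otimes\dots\otimes e_a$ with $e_l\in\mathcal E$. For $\mathbf i\in\{1,\dots,t\}^a$, take $w^{\mathbf i}\in W(G;H_J,k_J,A_J)$ as in the definition of filling, and put
$$\lambda_{\mathbf i}=\prod_{l\le a}\Big(e_l\big(\tfrac{i_l}t\big)-e_l\big(\tfrac{i_l-1}t\big)\Big).$$
These numbers are nonnegative and sum to $1$.

Given $s\in\prod_{l\le a}K_l$, choose $j_l$ with $d_{l,j_l-1}\le s_l\le d_{l,j_l}$, taking $j_l=1$ if $s_l<d_{l,0}$ and $j_l=t$ if $s_l>d_{l,t}$. Then $w^{\mathbf i}(s)=1$ if $i_l<j_l$ for all $l$, and $w^{\mathbf i}(s)=0$ if $i_l>j_l$ for some $l$. Therefore both $\sum_{\mathbf i}\lambda_{\mathbf i}w^{\mathbf i}(s)$ and $\prod_le_l(\varphi_l(s_l))$ lie between $\prod_le_l((j_l-1)/t)$ and $\prod_le_l(j_l/t)$. These bounds differ by at most $\eta$, so
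$$\Big\|U(e\otimes G)-\sum_{\mathbf i}\lambda_{\mathbf i}T(w^{\mathbf i}\otimes G)\Big\|\le\eta .$$
By Lemma 3.3(2), $U(e\otimes G)\in\mathcal G_{5\eta}(H_J,k_J',A_J)$.

For $l\le a$ we have $u_{J,l,i}(g_l-g_l')=u_{J,l,i}-g_l'$. Hence, for every $l\le m$, the function $u_{J,l,i}\chi_J$ is a signed sum of $2^a$ functions $e\otimes G$ of the type just considered. Let $B_J$ be the union of the corresponding witnesses, of which there are at most $2^amb_J$. Since $2^a\cdot5\eta\le5\varepsilon/8$, the Claim follows.

**Step 4: choosing a branch.** For $y\in Y$, let $\mu_y=U^*\delta_y$, a measure on $X$ of norm at most $1$. Say that $y$ *selects* a child $J^*$ of an inner box $J$ if
$$|\mu_y(\chi_J)|\ge\varepsilon\qquad\text{and}\qquad|\mu_y|(J\setminus J^*)\le\eta.$$
Each ramp $u=u_{J,l,i}$ takes a constant value $\theta\in\{0,1\}$ on $J^*$. If $y$ selects $J^*$, then
$$|U(u\chi_J)(y)-\theta\mu_y(\chi_J)|\le\eta .$$
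Given two different children of $J$, one of these ramps equals $1$ on one child and $0$ on the other. If $y$ and $y'$ select these two children, then for this ramp
$$|U(u\chi_J)(y)-U(u\chi_J)(y')|\ge\varepsilon-2\eta>5\varepsilon/8 .$$
By the Claim, the points of one $(H_J,B_J)$-cell together select at most one child of $J$.

Since $A_J\subseteq O$, Lemma 3.3(3) and (4.2) show that fewer than $b_J^m$ of these cells meet $Y\setminus Z_m(O)$. So every inner box has a child that is selected by no point of $Y\setminus Z_m(O)$. Following such children from the root gives a branch $J^0\supseteq J^1\supseteq\dots\supseteq J^p$. Put
$$F=\frac1p\sum_{r=0}^{p-1}\chi_{J^r},\qquad f=F\circ\Phi .$$
We have $0\le F\le1$ and $F=1$ on $J^p$. By the choice of $t$, the box $J^p$ meets the range of $\Phi$. Hence $\|f\|=1$.

Let $y\notin Z_m(O)$. For each $r<p$, either $|\mu_y(\chi_{J^r})|<\varepsilon$ or $|\mu_y|(J^r\setminus J^{r+1})>\eta$. The sets $J^r\setminus J^{r+1}$ are disjoint, so the second alternative occurs at most $1/\eta$ times. Consequently,
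$$|Tf(y)|=|\mu_y(F)|\le\varepsilon+\frac1{p\eta}\le2\varepsilon.\qquad∎$$

Propositions 3.2 and 4.3 give the following theorem. It is a nonseparable counterpart of [6, Proposition 4.9], valid for arbitrary operators.

**Theorem 4.4.** *Let $\tau$ be an infinite cardinal, $K_1,\dots,K_m$ compact lines of weight greater than $\tau$, $M$ a compact space of weight at most $\tau$, and $L_1,\dots,L_n$ compact lines. If $n<qm$, then every operator*
$$T:C(K_1\times\dots\times K_m)\to C(M\times L_1\times\dots\times L_n)$$
*satisfies*
$$\inf\Big\{\Big\|\bigwedge_{r=1}^q|Tf_r|\Big\|:\|f_1\|=\dots=\|f_q\|=1\Big\}=0.$$
*In particular, $T$ is not an SPR embedding if $n<2m$.*

The case $q=1$ is a linear non-embedding statement of the type discussed in Section 1.1. Phase retrieval corresponds to $q=2$. By varying $\tau$, we find that each factor of the domain requires two factors of at least the same weight.

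**Theorem 4.5.** *Let $K_1,\dots,K_m$ be nonmetrizable compact lines and $L_1,\dots,L_n$ compact lines, both listed in nonincreasing order of weight. If $C(\prod_iK_i)$ has an SPR embedding into $C(\prod_jL_j)$, then $n\ge2m$ and*
$$\operatorname{wt}(L_{2i})\ge\operatorname{wt}(K_i)\qquad(1\le i\le m).$$

*Proof.* Theorem 4.4 with $\tau=\aleph_0$ gives $n\ge2m$. Suppose that $\operatorname{wt}(L_{2i})<\operatorname{wt}(K_i)$, and put $\tau=\max\{\operatorname{wt}(L_{2i}),\aleph_0\}$. Then $K_1,\dots,K_i$ are heavy and $M=\prod_{j\ge2i}L_j$ is light. By restriction, $C(K_1\times\dots\times K_i)$ has an SPR embedding into $C(M\times L_1\times\dots\times L_{2i-1})$. This contradicts Theorem 4.4. ∎

**Corollary 4.6.** *Let $K$ be a nonmetrizable compact line. There is an SPR embedding of $C(K^m)$ into $C(K^n)$ if and only if $n\ge2m$. For real scalars it can then be chosen isometric.*

*Proof.* Necessity follows from Theorem 4.5. If $n\ge2m$, then $C(K^{2m})$ is lattice isometric to a sublattice of $C(K^n)$, and Proposition 2.1 applies with $\Omega=K^m$. ∎

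**Corollary 4.7.** *Let $\kappa_1\ge\dots\ge\kappa_m$ be uncountable cardinals and $\beta_1\ge\dots\ge\beta_n\ge1$ ordinals. Over either field, the following are equivalent:*

1. *$C(\prod_i[1,\kappa_i])$ has an SPR embedding into $C(\prod_j[1,\beta_j])$.*
2. *It has an isometric SPR embedding into that space.*
3. *$n\ge2m$ and $\beta_{2i}\ge\kappa_i$ for $1\le i\le m$.*

*Proof.* Clearly (2) implies (1). Since $\operatorname{wt}[1,\beta]=|\beta|$, Theorem 4.5 shows that (1) implies (3).

Assume (3) and put $\Omega=\prod_i[1,\kappa_i]$. Then $\prod_j[1,\beta_j]$ contains a clopen copy of $\Omega^2$. As $[2,\kappa_1]$ is homeomorphic to $[1,\kappa_1]$, the space $\Omega$ contains a clopen copy of itself that misses the isolated point $(1,\dots,1)$. Hence $\Omega^2$ contains disjoint clopen copies of $\Omega^2$ and $\Omega$. It is therefore enough to embed $C(\Omega)$ into $C(\Omega^2)\oplus_\infty C(\Omega)$. Following [6, Proposition 4.2], we use $f\mapsto(Tf,f)$, with $T$ from Proposition 2.1. This map is isometric, and its range does SPR by (2.1). ∎

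### 4.1. Open questions

Theorem 4.5 compares weights only. Corollary 4.7 shows that this is enough for intervals determined by cardinals, but for other lines the order types should also matter.

**Question 1.** Let $L_1,L_2$ be compact lines. Must every SPR subspace of $C(L_1\times L_2)$ embed isomorphically into both $C(L_1\times[0,1])$ and $C(L_2\times[0,1])$?

For complex scalars, the isometric embedding in Corollary 4.7 uses an isolated point.

**Question 2.** Does the complex space $C(K)$ have an isometric SPR embedding into $C(K^2)$ for every connected compact line $K$?
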